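# On the Complexity of Epistemic Properties in Discrete-Event Systems: A Classification for All Pairs of Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of verifying the epistemic properties of Cui, Ma, Li and Yin, in which a high-level observer of a deterministic finite-state system infers what a low-level observer currently knows. Their general procedure takes doubly exponential time and comes without lower bounds. We treat every fixed pair of observation functions and all eight property patterns, with knowledge given by a distinguishability specification or by a Boolean circuit. Each problem is either solvable in polynomial time or complete for one of NP, coNP, $\mathrm{P^{NP}}$, PSPACE, NEXP, coNEXP and EXPSPACE, and we say which. The property "I know that you don't know" is EXPSPACE-complete already with three events, of which the low-level observer sees one. When each observer has a single observation symbol, it is in $\mathrm{P^{NP}}$, and it is complete for this class outside two degenerate situations. The $\mathrm{P^{NP}}$ bound extends to chains of any fixed number of such observers.

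*Key words:* Discrete-Event Systems, Partial Observation, Epistemic Properties, Computational Complexity.

## 1 Introduction

### 1.1 Backgrounds and Motivations

A discrete-event system (DES) is often watched by several agents through different sensors. An agent may then need to reason about the conclusions of another. For example, an operator may wish to act only when it is sure that an eavesdropper is still confused.

Cui, Ma, Li and Yin [1] formalized such requirements as *epistemic properties*. Their Theorem 1 verifies all eight meaningful patterns with a *double-estimator* of doubly exponential size. They give singly exponential procedures for four patterns, and for two more when the knowledge is state distinguishability. "I know that you don't know" and its negation are left at the doubly exponential bound.

It is therefore natural to ask which of these costs are necessary. Sensors are usually installed before verification begins, so the most useful answer is one for each given pair of sensors.

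### 1.2 Our Contributions

We keep the model of [1]: deterministic live systems, arbitrary observation functions, and knowledge of the current state.

- First, we classify all eight patterns for every fixed pair of observation functions, both for distinguishability and for circuit predicates (Theorem 1). Every case is either polynomial or has matching upper and lower bounds.
- Second, we give a new algorithm for observers that have one observation symbol each, and hence only count. It builds no estimator and runs in polynomial time with an NP oracle. Outside the degenerate cases, we prove a matching lower bound.
- Third, we show that the double-estimator can have $2^{2^{n^{\Omega(1)}}}$ reachable states on $n$-state systems. This holds for every non-degenerate pair in which the high-level observer has at least two symbols (Theorem 2).
- Finally, we extend the $\mathrm{P^{NP}}$ bound to chains of any fixed number of counting observers. Polynomial space suffices when their number is part of the input (Theorem 3).

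### 1.3 Related Works

**High-Order Estimation in DES.** Zhang, Han, Giua and Seatzu [2] verify chains of observers by iterated subset constructions. Zhang [3] treats a two-observer property of past states in doubly exponential time. Like [1], these works provide algorithms. Theorem 2 corrects a claim about nested sensors in the cited version of [2].

**One Observer.** Balun and Masopust [4] show that current-state opacity is coNP-complete with one observable event and PSPACE-complete with two. Our one-observer bounds adapt this to arbitrary fixed observation functions.

**Epistemic Logic.** The closest general result is that of Bozzelli, Maubert and Murano [5], who determine the complexity of model checking knowledge and time at each alternation depth. Cohen and Lomuscio [6] give cheaper procedures for positive and negative synchronous specifications. Haase and Piórkowski [7] prove EXPSPACE-completeness for universal projection of automatic relations. In view of these works, EXPSPACE is the expected worst case, and that upper bound is routine. Our contribution is the exact class for each fixed property and each fixed pair of sensors.

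**Sources of the Techniques.** Detecting an error by measuring an exponential distance is due to Meyer and Stockmeyer [8], and encoding assignments by residues to Stockmeyer and Meyer [9]. Our NEXP lower bound is a reduction from the problem of Gawrychowski et al. [10]. The counting algorithm uses the normal form of Kopczyński and To [12]. Its selection of extreme values resembles list trimming for subset sum [13].

### 1.4 Organization

Section 2 recalls the model, and Section 3 gives an example. Section 4 states the classification. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats longer chains, and Section 8 concludes. Two lemmas are proved in the Appendix.

## 2 Preliminaries

A system is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and generated language $\mathcal L(G)$. It is *live*: every state has an outgoing transition.

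An observation function is a map $\mathcal H:\Sigma\to\Delta\cup\{\epsilon\}$, extended to strings letter by letter. Its *symbols* are its values other than $\epsilon$. The state estimate after an observation $\alpha$ is
$$\hat X(\alpha)=\{\delta(x_0,s): s\in\mathcal L(G),\ \mathcal H(s)=\alpha\}.$$

The low-level observer uses $\mathcal H_o$, and the high-level observer uses $\mathcal H_a$. We call their symbols *low* and *high*. Given a predicate $\mathtt{Kw}_o:2^X\to\{\mathtt T,\mathtt F\}$, the *value* of $s\in\mathcal L(G)$ is $\mathtt{Kw}_o(\hat X_o(\mathcal H_o(s)))$. The predicate is presented in one of two ways:

- by a Boolean circuit that reads the characteristic vector of the estimate; or
- as *distinguishability*, by a set $T_{\rm spec}\subseteq X\times X$, where an estimate $S$ gets $\mathtt T$ iff $(S\times S)\cap T_{\rm spec}=\emptyset$.

The second is a special case of the first. A specification is *diagonal* if it equals $\{(x,x):x\in X_F\}$ for some $X_F\subseteq X$. Then $S$ gets $\mathtt F$ iff it meets $X_F$.

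For $\alpha\in\mathcal H_a(\mathcal L(G))$, let $V(\alpha)$ be the set of values of the strings with high observation $\alpha$. The *knowledge estimate* at $\alpha$ is $\mathtt Y$, $\mathtt N$ or $\mathtt U$ according as $V(\alpha)$ is $\{\mathtt T\}$, $\{\mathtt F\}$ or $\{\mathtt T,\mathtt F\}$.

A pattern $\langle\mathbb Q,\mathbb K_o,\mathbb K_{ao}\rangle$ of [1], written here without the predicate, asserts that every ($\mathbb Q=\forall$) or some ($\mathbb Q=\exists$) string of value $\mathbb K_o$ has knowledge estimate $\mathbb K_{ao}$. The eight patterns amount to three questions.

| Question | Equivalent patterns | Patterns equivalent to its negation |
|---|---|---|
| $\mathsf E_Y$: does $\mathtt Y$ occur? | $\langle\exists,\mathtt T,\mathtt Y\rangle$ | $\langle\forall,\mathtt T,\mathtt U\rangle$ |
| $\mathsf E_N$: does $\mathtt N$ occur? | $\langle\exists,\mathtt F,\mathtt N\rangle$ | $\langle\forall,\mathtt F,\mathtt U\rangle$ |
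| $\mathsf E_U$: does $\mathtt U$ occur? | $\langle\exists,\mathtt T,\mathtt U\rangle$, $\langle\exists,\mathtt F,\mathtt U\rangle$ | $\langle\forall,\mathtt T,\mathtt Y\rangle$, $\langle\forall,\mathtt F,\mathtt N\rangle$ |

Hardness refers to polynomial-time many-one reductions, and NFA stands for nondeterministic finite automaton. We use four known results.

**Fact 1** [8, 9]. NFA inclusion is in PSPACE, and in coNP over one letter. NFA universality is PSPACE-hard over two letters and coNP-hard over one.

**Fact 2** [10]. It is NEXP-complete to decide whether a two-letter NFA accepts all words of some length.

**Fact 3** [11]. Given a 3-CNF formula and one of its variables, it is $\mathrm{P^{NP}}$-complete to decide whether the lexicographically greatest satisfying assignment exists and sets that variable to 1. (To pass from general formulas to 3-CNF, order the auxiliary variables last.)

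**Fact 4** [12, Theorem 4.1]. Take a finite directed graph with edge labels in $\{0,1\}^2$, an initial vertex and some final vertices. The set of label sums of paths from the initial vertex to a final vertex is computable in polynomial time as a union of *linear sets* $b+\mathbb Nu+\mathbb Nv$, with $b,u,v\in\mathbb N^2$ written in unary. (Read each label as a word of length at most two over two letters.)

## 3 Motivating Example

Consider the system with initial state 0 and transitions
$$0\xrightarrow{a}1\xrightarrow{b}3\xrightarrow{a}4,\qquad 0\xrightarrow{b}2\xrightarrow{b}4\xrightarrow{b}4 .$$
An intruder counts the events $b$ and has $T_{\rm spec}=\{(0,1),(2,3)\}$. An operator counts the events $a$.

*Analysis:* After $m$ events $b$, the intruder's estimate is $\{0,1\}$ for $m=0$, $\{2,3,4\}$ for $m=1$, and $\{4\}$ for $m\ge2$. Its value is therefore $\mathtt T$ exactly on $K=\{2,3,\dots\}$. If the operator has counted $n=1$, then $m\in\{0,1\}$. The operator knows that the intruder does not know, so $\mathsf E_N$ holds.

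For two counters, $\mathsf E_N$ always asks for an $n$ such that every compatible $m$ avoids $K$. The set $K$ can have an exponential period, because the system may enter any of several cycles of different prime lengths. We will see that polynomially many well-chosen elements of $K$ nevertheless remove the universal quantifier. With a second high symbol, the same long period serves as a ruler for computations in exponential space.

## 4 General Classification of Epistemic Properties

### 4.1 Types of Observers

Let $p$ be the number of low symbols and $q$ the number of high symbols.

**Definition 1.** An observation function is *injective* if it is injective on $\Sigma\cup\{\epsilon\}$. We say that $\mathcal H_a$ *determines* $\mathcal H_o$ if, for all $\sigma,\sigma'\in\Sigma\cup\{\epsilon\}$,
$$\mathcal H_a(\sigma)=\mathcal H_a(\sigma')\ \Rightarrow\ \mathcal H_o(\sigma)=\mathcal H_o(\sigma').$$
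The pair is *non-degenerate* if $\mathcal H_o$ is not injective and $\mathcal H_a$ does not determine $\mathcal H_o$.

In a degenerate pair, either the low-level observer sees everything, or the high-level observer can reconstruct the low observation. A non-degenerate pair has $p\ge1$.

Define $\mathsf C(\mathcal H)=\mathrm P$ if $\mathcal H$ is injective or has no symbol. Otherwise, let $\mathsf C(\mathcal H)$ be NP if $\mathcal H$ has one symbol and PSPACE if it has more.

### 4.2 Main Result

**Theorem 1.** Fix any $\Sigma$, $\mathcal H_o$ and $\mathcal H_a$. Let the input be a system over $\Sigma$ and a distinguishability specification. Each problem below belongs to the listed class, and is complete for it when the class is not listed as P. The last six rows concern non-degenerate pairs.

| Observation functions | $\mathsf E_Y$ | $\mathsf E_N$ | $\mathsf E_U$ |
|---|---|---|---|
| $\mathcal H_a$ determines $\mathcal H_o$ | $\mathsf C(\mathcal H_o)$ | P | P |
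| $\mathcal H_o$ injective | $\mathsf C(\mathcal H_a)$ | $\mathsf C(\mathcal H_a)$ | P |
| $q=0,\ p=1$ | P | coNP | NP |
| $q=0,\ p\ge2$ | P | PSPACE | PSPACE |
| $q=1,\ p=1$ | NP | $\mathrm{P^{NP}}$ | NP |
| $q=1,\ p\ge2$ | NP | NEXP | PSPACE |
| $q\ge2,\ p=1$ | PSPACE | EXPSPACE | NP |
| $q\ge2,\ p\ge2$ | PSPACE | EXPSPACE | PSPACE |

The lower bounds in the table hold for diagonal specifications. For circuit predicates, the column $\mathsf E_U$ is unchanged, while $\mathsf E_Y$ and $\mathsf E_N$ both take the larger of their two classes in each row.

### 4.3 Applications

Theorem 1 applies to the named properties of [1]. Suppose that the pair is non-degenerate.

- *High-order opacity* is the negation of $\mathsf E_Y$. It is in P, coNP-complete or PSPACE-complete for $q=0$, $q=1$ or $q\ge2$, respectively.
- *High-order detectability* is the negation of $\mathsf E_U$, and *epistemic diagnosability* is its diagonal case. Both are coNP-complete for $p=1$ and PSPACE-complete for $p\ge2$.

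**Example 1.** Let the observers be the natural projections onto $\Sigma_o$ and $\Sigma_a$. For the sensors of Section 3, $\mathsf E_N$ is $\mathrm{P^{NP}}$-complete. For $\Sigma=\{a,b,c\}$, $\Sigma_o=\{b\}$ and $\Sigma_a=\{a,c\}$, it is EXPSPACE-complete.

## 5 Verification of Epistemic Properties

### 5.1 General Algorithms

The *one-observer problem* for $\mathcal H$ asks whether some string has value $\mathtt T$ when $\mathcal H$ is the low-level observation function.

**Proposition 1.** The one-observer problem is in $\mathsf C(\mathcal H)$, also for circuit predicates.

*Proof.* If $\mathcal H$ is injective or has no symbol, there are at most $|X|$ estimates, and graph search finds them. With one symbol, every estimate occurs after some $m<2^{|X|}$ symbols. Guess $m$ in binary, compute the estimate by Boolean matrix squaring, and check that it is nonempty and gets $\mathtt T$. In general, guess the observation symbol by symbol and store only the current estimate. ∎

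**Proposition 2.** All upper bounds of Theorem 1 other than $\mathrm{P^{NP}}$ hold.

*Proof.* Let $L_{\mathtt T}$ and $L_{\mathtt F}$ be the sets of strings of each value. We use three automata, all underlying the constructions of [1].

- The *knowledge recognizer* tracks the state and the low-level estimate. With its events relabeled by $\mathcal H_a$, it gives NFAs with at most $|X|2^{|X|}$ states for $\mathcal H_a(L_{\mathtt T})$ and $\mathcal H_a(L_{\mathtt F})$.
- The *twin plant* runs two copies of $G$ with equal high observations.
- The *triple automaton* runs three copies of $G$ with equal low observations. It reads the high observation of the first copy, and accepts when the other two form a pair in $T_{\rm spec}$. For distinguishability, it accepts $\mathcal H_a(L_{\mathtt F})$ with $|X|^3$ states.

*Degenerate pairs.* If $\mathcal H_a$ determines $\mathcal H_o$, every $V(\alpha)$ is a singleton. So $\mathsf E_U$ is false, $\mathsf E_Y$ means $L_{\mathtt T}\neq\emptyset$, and $\mathsf E_N$ means $L_{\mathtt F}\ne\emptyset$. Proposition 1 applies to both. For distinguishability, the triple automaton decides $\mathsf E_N$ in polynomial time.

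If $\mathcal H_o$ is injective, the value depends only on the current state. Then $\mathsf E_Y$ and $\mathsf E_N$ are one-observer problems for $\mathcal H_a$, and $\mathsf E_U$ is reachability in the twin plant.

*The problem $\mathsf E_N$.* It states that $\mathcal H_a(\mathcal L(G))\not\subseteq\mathcal H_a(L_{\mathtt T})$. Fact 1, applied to the knowledge recognizer, gives EXPSPACE in general and NEXP for $q=1$. For $q=0$, it states that $L_{\mathtt T}=\emptyset$, and Proposition 1 applies. These arguments allow circuit predicates.

*The problem $\mathsf E_Y$.* For circuits, negating the predicate turns it into $\mathsf E_N$. For distinguishability, test $\mathcal H_a(\mathcal L(G))\not\subseteq\mathcal H_a(L_{\mathtt F})$ with the triple automaton. This gives PSPACE in general, NP for $q=1$, and P for $q=0$.

*The problem $\mathsf E_U$.* It states that $\mathcal H_a(L_{\mathtt T})\cap\mathcal H_a(L_{\mathtt F})\neq\emptyset$. The product of two knowledge recognizers can be searched in polynomial space. If witnesses $s,s'$ exist, they can be chosen of at most exponential length.

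For $p=1$, guess $m=|\mathcal H_o(s)|$ and $m'=|\mathcal H_o(s')|$ in binary, and check their values by matrix squaring. Label the edges of the twin plant by the numbers of low symbols in the two copies. By Fact 4, a linear set and two binary coefficients certify that $(m,m')$ is a path sum. This gives NP. ∎

### 5.2 Counting Observers

Let $p=q=1$, and identify each observation with its length. For $\Pi\subseteq\mathbb N^2$ and $K\subseteq\mathbb N$, put
$$\Pi[K]=\{n:\ (n,m)\in\Pi\text{ for some }m\in K\}.$$

**Definition 2.** A *description* of $K\subseteq\mathbb N$ is a triple $(t,\Lambda,\Phi)$. The threshold $t\ge0$ and the period $\Lambda\ge1$ are written in binary, and $m\in K\Leftrightarrow m+\Lambda\in K$ for all $m\ge t$. The circuit $\Phi$ decides membership for binary $m<t+\Lambda$.

Membership in a described set is decidable in polynomial time, and nonemptiness is in NP. A Boolean combination of described sets can be described in polynomial time, using the largest threshold and a common multiple of the periods. The next lemma handles projection.

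**Lemma 1.** Let $\Pi$ be a union of linear sets with entries at most $c\ge1$, all in unary, and let $(t,\Lambda,\Phi)$ describe $K$. Put $\Lambda'=c!\,\Lambda$ and $t'=c+1+2c(t+\Lambda')$. Then:

1. $\Pi[K]$ has threshold $t'$ and period $\Lambda'$.
2. Every $n\in\Pi[K]$ below $t'+\Lambda'$ has a witness $(n,m)=b+iu+jv$ in one of the linear sets, with $m\in K$ and $i,j\le t'+\Lambda'$.
3. A description $(t',\Lambda',\Phi')$ of $\Pi[K]$ is computable in polynomial time with an NP oracle.

*Proof.* See the Appendix. ∎

The oracle is used only to build $\Phi'$, which is an ordinary circuit. This is why a further quantifier does not raise the complexity.

**Proposition 3.** If $p=q=1$, then $\mathsf E_N$ and $\mathsf E_Y$ are in $\mathrm{P^{NP}}$, also for circuit predicates.

*Proof.* For a state $x$, apply Fact 4 to $G$ with final state $x$ and labels $(|\mathcal H_o(\sigma)|,0)$. This gives a set $\Pi_x$ with $\Pi_x[\mathbb N]=\{m:x\in\hat X_o(m)\}$. Lemma 1 describes these sets. Combining them by the predicate describes
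$$K=\{m:\mathtt{Kw}_o(\hat X_o(m))=\mathtt T\}.$$
Fact 4 also gives $\Pi=\{(|\mathcal H_a(s)|,|\mathcal H_o(s)|):s\in\mathcal L(G)\}$. Now $\mathsf E_N$ holds iff $\Pi[\mathbb N\setminus K]\setminus\Pi[K]$ is nonempty. Describe this set by Lemma 1 and make one last query. For $\mathsf E_Y$, negate the predicate. ∎

## 6 Hardness of Epistemic Properties

### 6.1 A Uniform Reduction

We first introduce an intermediate object that does not mention the sensors.

**Definition 3.** A *test* over an alphabet $I$ is a pair $(A,B)$ with the following properties.

- $A$ is a nondeterministic automaton over $I$ with one initial state, where all runs start. Each transition has a weight in $\{1,\dots,W\}$, written in unary.
- Every state of $A$ has an outgoing transition. Every $w\in I^*$ has an *idle run*, all of whose weights are 1.
- $B$ is an NFA over $\{1,\dots,W\}$.

A run of $A$ has value $\mathtt F$ if $B$ accepts its weight sequence, and $\mathtt T$ otherwise. Let $\mathrm{Val}(w)$ be the set of values of the runs on $w$. The test is *additive* if acceptance by $B$ depends only on the total weight.

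A one-letter NFA specifies an additive $B$: read weight $j$ as $j$ letters.

**Lemma 2.** Fix a non-degenerate pair with $q\ge1$. Take a test that is additive if $p=1$, and has $|I|=1$ if $q=1$. In polynomial time one can construct systems $G_{\mathtt T}$ and $G_{\mathtt F}$ over $\Sigma$, with diagonal specifications, such that:

1. $G_{\mathtt T}$ satisfies $\mathsf E_N$ iff $\mathrm{Val}(w)=\{\mathtt F\}$ for some $w$. Every observation with knowledge estimate $\mathtt N$ is at least as long as some such $w$.
2. $G_{\mathtt F}$ satisfies $\mathsf E_Y$ iff $\mathrm{Val}(w)=\{\mathtt T\}$ for some $w$.
3. If no run has value $\mathtt T$, then no string of $G_{\mathtt F}$ does. If $\mathrm{Val}(w)=\{\mathtt T,\mathtt F\}$ for some $w$, then $G_{\mathtt F}$ satisfies $\mathsf E_U$.

*Proof.* See the Appendix. ∎

We build additive tests from three ingredients:

- an NFA $C$ over $I$ that accepts $\epsilon$ and all words whose length is not divisible by 3;
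- an NFA $A_0$ over $I$ whose transitions have weights in $\{1,2\}$;
- a set $K\subseteq\mathbb N$ given as a conjunction of *residue conditions* "$m\bmod r\in R$", with each $r$ in unary.

The complement of such a set $K$ is accepted by a one-letter NFA of polynomial size, with one cycle per condition. Call a word $w$ *free* if $C$ rejects $w$ and no accepting run of $A_0$ on $w$ has its total weight in $K$.

**Lemma 3.** In polynomial time one can build an additive test in which $\mathrm{Val}(w)=\{\mathtt F\}$ iff $w$ is free. If $A_0$ has no accepting state, one can also build one in which $\mathrm{Val}(w)=\{\mathtt T\}$ iff $w$ is free.

*Proof.* Make $C$ and $A_0$ complete, with one initial state each, and give the transitions of $C$ weight 1. Add to their disjoint union a new initial state, carrying copies of the transitions that leave the old initial states.

Let $g(y)$ be 1 on accepting states of $C$, 2 on accepting states of $A_0$, and 0 elsewhere. Replace the weight $j$ of each transition $y\to y'$ by $3j+g(y')-g(y)\ge1$. A nonempty run with old total $m$ that ends in $y$ now has total $3m+g(y)$. Finally, provide idle runs by adding a state that is entered from the initial state and from itself on every letter, with weight 1.

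Let $B$ accept the totals $\{3m:m\ge1\}\cup\{3m+2:m\notin K\}$. If $w$ is free, then $|w|$ is a positive multiple of 3, and $B$ accepts every run, including the idle one. Otherwise, some run has total $0$, or $3m+1$, or $3m+2$ with $m\in K$, and $B$ rejects it.

For the second claim, let $B$ accept exactly the totals that are not positive multiples of 3. ∎

### 6.2 Reductions from Universality

**Proposition 4.** The lower bounds in the table of Theorem 1 hold for NP, coNP, PSPACE and NEXP.

*Proof.* Let $A_*$ have one input letter and one state, with loops of weights 1 and 2. In the first three parts, the pair is non-degenerate and $q\ge1$.

*The problem $\mathsf E_U$.* If $p\ge2$, take an NFA $B_0$ over $\{1,2\}$, and let $B$ reject exactly the words $2x$ with $x\notin L(B_0)$. If $p=1$, take a one-letter NFA $B_0$, and let $B$ reject exactly the totals $2m+2$ with $m\notin L(B_0)$.

If $B_0$ is universal, no run of $(A_*,B)$ has value $\mathtt T$. Otherwise, some input has runs of both values. For $p\ge2$, compare the run $2x$ with the idle run. For $p=1$, compare the totals $2m+2$ and $2m+1$ on the input of length $m+1$. Apply Lemma 2(3) and Fact 1.

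*The problem $\mathsf E_Y$.* Take an NFA $C_0$ over one letter if $q=1$, and over two letters otherwise. Fix a letter $i_0$. Let $C$ reject exactly the words obtained by tripling every letter of some $i_0x$ with $x\notin L(C_0)$. Thus $C$ is the union of a stretched copy of $C_0$ and an automaton for the words of the wrong shape. Let $A_0$ have no accepting state. A free word exists iff $C_0$ is not universal. Apply Lemmas 3 and 2(2).

*The problem $\mathsf E_N$ for $q=1$, $p\ge2$.* In the test $(A_*,B)$, we have $\mathrm{Val}(w)=\{\mathtt F\}$ iff $B$ accepts all words of length $|w|$. Apply Fact 2 and Lemma 2(1).

*The remaining rows.* Let $\mathcal H$ be non-injective with an observable event $\sigma$. Then there is an event $\rho\neq\sigma$. If $\mathcal H'$ observes only $\rho$, the pair $(\mathcal H,\mathcal H')$ is non-degenerate. The first reduction gives a system in which no string has value $\mathtt T$ if $B_0$ is universal, and both values occur otherwise. Values do not depend on $\mathcal H'$. Hence the one-observer problem for $\mathcal H$ is $\mathsf C(\mathcal H)$-hard for diagonal specifications.

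Taking $\mathcal H=\mathcal H_o$ settles the first row. It also settles the rows with $q=0$, where $\mathsf E_N$ says that $\mathtt T$ never occurs and $\mathsf E_U$ says that both values occur.

Finally, let $\mathcal H_o$ be injective. For the diagonal specification on $X_F$, the problem $\mathsf E_Y$ asks whether some high-level state estimate avoids $X_F$. This is the one-observer problem for $\mathcal H_a$. Complementing $X_F$ gives $\mathsf E_N$. ∎

### 6.3 Two Counting Observers

**Proposition 5.** For every non-degenerate pair with $p=q=1$, the problem $\mathsf E_N$ is $\mathrm{P^{NP}}$-hard.

*Proof.* Take an instance of Fact 3 with variables $x_1,\dots,x_r$ and designated variable $x_l$. We encode assignments so that residue conditions recognize the codes and the numerical order agrees with the lexicographic order.

Split the first $(r+1)(r+2)$ primes greater than 3 into $r+1$ equal groups, with products $P_0,\dots,P_r$. These primes have polynomial magnitude, and $P_i>4^{r+2}$. Put
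$$M=3P_0\cdots P_r,\qquad g_i=\left\lceil \frac{P_i}{4^{i+1}}\right\rceil\frac M{P_i},\qquad \mathrm{enc}(x)=g_0+\sum_{i=1}^r x_ig_i .$$
Then $4^{-i-1}M\le g_i\le\frac54\,4^{-i-1}M$. It follows that $g_i>\sum_{j>i}g_j$, so $\mathrm{enc}$ is strictly increasing in the lexicographic order. It also follows that all codes lie in $[M/4,M/2)$.

The number $g_i$ is divisible by 3 and by every $P_j$ with $j\neq i$, but not by $P_i$. Choose a prime $\pi_i\mid P_i$ with $\pi_i\nmid g_i$. Define $K$ by the following conditions on $m$:

- $m\equiv0\pmod 3$, and $m\equiv g_0\pmod\pi$ for each prime $\pi\mid P_0$;
- for $i\ge1$ and each prime $\pi\mid P_i$, either $m\equiv0$ or $m\equiv g_i$ modulo $\mathrm{lcm}(\pi,\pi_i)$;
- each clause holds under the assignment in which $x_i=1$ iff $\pi_i\nmid m$.

Each modulus is a product of at most three of the primes. The second group of conditions forces $m\equiv x_ig_i\pmod{P_i}$. By the Chinese remainder theorem, $m\in K$ iff $m\bmod M$ is the code of a satisfying assignment.

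Use one input letter. Let $C$ reject exactly the lengths $n\in K$ with $\pi_l\nmid n$. These are positive multiples of 3. Let the accepting runs of $A_0$ carry all sequences over $\{1,2\}$ that contain a 2. Then $n$ is free iff
$$n\in K,\qquad \pi_l\nmid n,\qquad K\cap(n,2n]=\emptyset .$$

If $n\in K$ and $n\ge M$, the last condition fails because of $n+M$. If $n\in K$ and $n<M$, then $M/2\le2n<M$. The last condition then says that $n$ is the greatest code of a satisfying assignment. Hence a free word exists iff the instance is positive. Apply Lemmas 3 and 2(1). ∎

### 6.4 Two or More High Symbols

**Proposition 6.** For every non-degenerate pair with $q\ge2$, the problem $\mathsf E_N$ is EXPSPACE-hard.

*Proof.* Fix a deterministic one-tape machine that, on input $x$, stays within the first $2^r$ cells, where $r>|x|$ is polynomial in $|x|$. Halting configurations repeat forever. Write configurations over the usual alphabet $\Gamma$, with the control state attached to the scanned cell. A local rule $f$ gives the next content of a cell from its left neighbor, itself and its right neighbor. The symbol $\#$ stands for a missing neighbor.

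Let $M>2^r$ be the product of the first $r+1$ primes, let $K=M\mathbb N$, and let $I=\Gamma\cup\{\#\}$. Let $C$ reject exactly the words $w=\#u_1\cdots\#u_k$, with $k\ge1$ and $u_1,\dots,u_k\in\Gamma^*$, such that:

- $u_1$ is the initial configuration, padded with blanks;
- an accepting control state occurs in $w$;
- the length of every row $\#u_i$ is divisible by $M$.

To detect a violation of the last condition, $C$ guesses a row and a prime. So $C$ has polynomial size. Since $3\mid M$, it meets the requirements of Lemma 3.

The automaton $A_0$ guesses a nonempty factor $y$ of $w$. It gives weight 2 to the letters of $y$ and weight 1 to all others. It accepts in two cases:

1. $y\in\Gamma^+$;
2. $y=w_{i+1}\cdots w_j$ contains exactly one $\#$, both $w_i$ and $w_j$ lie in $\Gamma$, and $w_j\ne f(w_{i-1},w_i,w_{i+1})$.

Suppose that $C$ rejects $w$. Then $M$ divides $|w|$, so the total $|w|+|y|$ lies in $K$ iff $M$ divides $|y|$. There is no such factor of the first kind iff every row has length exactly $M$. In that case, a factor of the second kind has $0<j-i<2M$, so divisibility means $j=i+M$. These factors expose exactly the violations of the local rule.

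Thus the free words list the computation on $x$ from its start and reach an accepting configuration. One exists iff $x$ is accepted. Apply Lemmas 3 and 2(1). ∎

*Proof of Theorem 1.* Propositions 2 and 3 give the upper bounds, and Propositions 4–6 give the lower bounds in the table. For circuits, distinguishability is a special case, and negating the predicate exchanges $\mathsf E_Y$ and $\mathsf E_N$. ∎

The double-estimator of [1] is the subset construction of the knowledge recognizer with respect to $\mathcal H_a$. The last reduction bounds its size from below, without any complexity-theoretic assumption.

**Theorem 2.** For every non-degenerate pair with $q\ge2$, there are $\gamma>0$ and arbitrarily large systems whose double-estimators have at least $2^{2^{|X|^\gamma}}$ reachable states.

*Proof.* Apply the last reduction to a machine that, on inputs of length $n$, runs through all values of a $2^n$-bit counter and then accepts. The system has $n^{O(1)}$ states and satisfies $\mathsf E_N$. By Lemma 2(1), every observation with knowledge estimate $\mathtt N$ has length at least $2^{2^n}$. The state of the double-estimator determines the knowledge estimate, so a shortest such observation visits no state twice. ∎

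**Example 2.** Theorem 2 covers $\Sigma=\{a,b,c,u\}$ with $\Sigma_a=\{a,b\}\subset\Sigma_o=\{a,b,c\}$. Theorem 5.6 in the cited version of [2] asserts that, for such nested sensors, this estimator has as many reachable states as the ordinary high-level observer. The latter has at most $2^{|X|}$ states, so the assertion does not hold in general.

## 7 Epistemic Properties with More Observers

The conclusion of [1] asks about longer chains of observers. The general construction of [2] uses one subset construction per observer. For counting observers, none is needed.

**Definition 4.** A *counting chain* consists of observation functions $\mathcal H_1,\dots,\mathcal H_k$ with one symbol each, a circuit predicate, and sets $\Theta_2,\dots,\Theta_k\subseteq\{\mathtt Y,\mathtt N,\mathtt U\}$. Observer 1 assigns values to strings by applying the predicate to its state estimate. Observer $j+1$ assigns $\mathtt T$ iff its knowledge estimate of the value of observer $j$ lies in $\Theta_{j+1}$.

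For instance, $\Theta_2=\{\mathtt N\}$ and $\Theta_3=\{\mathtt Y\}$ express "3 knows that 2 knows that 1 does not know".

**Theorem 3.** Given a system and a counting chain, consider whether observer $k$ assigns $\mathtt T$ to some string. This problem is in $\mathrm{P^{NP}}$ for every fixed $k$, and in PSPACE when $k$ is part of the input.

*Proof.* Let $K_1$ be the set $K$ from Proposition 3 for $\mathcal H_1$. For $j\ge2$, let $K_j$ be the set of observations on which observer $j$ assigns $\mathtt T$. Put
$$\Pi_j=\{(|\mathcal H_{j+1}(s)|,|\mathcal H_j(s)|):s\in\mathcal L(G)\}.$$
Then $K_{j+1}$ is a Boolean combination of $\Pi_j[K_j]$ and $\Pi_j[\mathbb N\setminus K_j]$. For fixed $k$, a constant number of applications of Lemma 1 turns a description of $K_1$ into one of $K_k$. One more query tests whether $K_k$ contains a possible observation.

For unbounded $k$, compute only the thresholds and periods. The two projections at each level share these numbers, so their bit lengths grow by an additive polynomial per level. To test $n\in K_{j+1}$, reduce $n$ by periodicity, enumerate the coefficients allowed by Lemma 1(2), and test membership in $K_j$ recursively. The recursion has depth $k$ and uses polynomial space per level. Finally, enumerate all $n$ below the sum of the last threshold and period. ∎

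By Proposition 5, the first bound is attained already for $k=2$.

## 8 Conclusion

We have classified the verification of two-observer epistemic properties of the current state for all fixed observation functions. For non-degenerate pairs, the sensors matter only through whether each has zero, one or more symbols. Counting observers admit a $\mathrm{P^{NP}}$ algorithm at every fixed depth of a chain. Corresponding classifications for delayed knowledge and for longer chains of arbitrary observers are left for future work.

## 9 Appendix

**Proof of Lemma 1.** It suffices to treat one linear set $b+\mathbb Nu+\mathbb Nv$ and take the union. Let $(n,m)=b+iu+jv$ with $m\in K$.

*Proof of 1).* Let $n\ge t'$. Then $iu_1+jv_1>2c(t+\Lambda')$, so by symmetry we may assume that $u_1>0$ and $i>t+\Lambda'$. The integer $\Lambda'/u_1$ is a multiple of $\Lambda$. Replacing $i$ by $i\pm\Lambda'/u_1$ changes $n$ by $\pm\Lambda'$.

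If $u_2=0$, then $m$ is unchanged. Otherwise, $m$ changes by a multiple of $\Lambda$, and both its old and new values are at least $t$. Hence $n\pm\Lambda'\in\Pi[K]$, which gives both directions of periodicity.

*Proof of 2).* If $u_1>0$, then $i\le n$. If $u_1=0$, subtract $\Lambda$ from $i$ as long as $i\ge t+\Lambda$. This preserves $n$ and the membership of $m$ in $K$. Treat $j$ in the same way.

*Proof of 3).* There are three cases.

*Case 1: $u_1=v_1=0$.* The projection is $\emptyset$ or $\{b_1\}$. By 2), one NP query tells which.

*Case 2: $u,v$ are linearly dependent and, say, $u_1>0$.* Then $u_1v=v_1u$, so every point has a representation with $j<u_1$. For each such $j$, the number $n$ determines at most one $i$. The circuit tries these possibilities and tests $m\in K$.

*Case 3: $u,v$ are linearly independent.* Order them so that $\theta=u_1v_2-u_2v_1>0$. Solving for the coefficients shows that $b+(x,y)$ lies in the linear set iff
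$$v_2x-v_1y\quad\text{and}\quad u_1y-u_2x\quad\text{are nonnegative multiples of }\theta. \tag{1}$$
By 2), only $0\le y\le y_{\max}=2c(t'+\Lambda')$ matters.

Let $\eta=1+1/c^2$. Divide this range into the cell $\{0\}$ and the cells $[\eta^l,\eta^{l+1})$ for $l\ge0$. Divide each cell into classes modulo $\theta$. There are $O(c^4\log y_{\max})$ classes, which is polynomially many. In each class, use binary search with the oracle to find the least and the greatest $y$ with $b_2+y\in K$, if any. Call these values *representatives*.

Suppose that $(x,y)$ satisfies (1) and $b_2+y\in K$. Let $y_-\le y\le y_+$ be the representatives of its class. We claim that $(x,y_-)$ or $(x,y_+)$ satisfies (1).

Both satisfy the divisibility conditions. So if both fail, then $u_1y_-<u_2x$ and $v_2x<v_1y_+$. These inequalities force $u_2,v_1>0$, and $\theta>0$ forces $v_2>0$. Therefore
$$u_1v_2\,y_-<u_2v_2\,x<u_2v_1\,y_+ .$$
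Since $u_1v_2\ge u_2v_1+1$ and $u_2v_1\le c^2$, we obtain $y_+>\eta y_-$. This is impossible within one cell, which proves the claim.

The circuit stores the representatives and accepts $n$ iff one of them satisfies (1) with $x=n-b_1$. ∎

**Proof of Lemma 2.**

*Step 1: Switches.* Since $\mathcal H_a$ does not determine $\mathcal H_o$, there are $\sigma\in\Sigma$ and $\sigma'\in\Sigma\cup\{\epsilon\}$ with
$$\mathcal H_a(\sigma)=\mathcal H_a(\sigma'),\qquad \mathcal H_o(\sigma)\notin\{\epsilon,\mathcal H_o(\sigma')\}.$$
Since $\mathcal H_o$ is not injective, $|\Sigma|\ge2$.

A *switch* is a pair of distinct strings that are permutations of each other. They have equal lengths, equally many low symbols and equally many high symbols. We use three switches.

- Choose an event $\rho\ne\sigma$, with $\mathcal H_o(\rho)\notin\{\epsilon,\mathcal H_o(\sigma)\}$ if $p\ge2$. Put $\mu_0=\sigma\rho\sigma'$ and $\mu_1=\sigma'\rho\sigma$. Their high observations agree. If $p\ge2$, their low observations differ in the first symbol.
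- Choose distinct events $\kappa,\kappa'$ with $\mathcal H_o(\kappa)\in\{\epsilon,\mathcal H_o(\kappa')\}$. Put $\nu_0=\kappa\kappa'$ and $\nu_1=\kappa'\kappa$. Their low observations agree.
- If $q\ge2$, let $\lambda_0,\lambda_1$ be the two orders of two events with different high symbols.

For an element $e$ of a finite set, $\mu[e]$ denotes a fixed-length binary code of $e$ written with $\mu_0,\mu_1$. Define $\nu[\cdot]$ and $\lambda[\cdot]$ likewise, with $\lambda[\cdot]=\epsilon$ if $q=1$.

We also need strings $h,h'$, each with exactly one low and one high symbol, such that $h$ begins and $h'$ ends with an event visible to the high-level observer. If some event is visible to both observers, use it for both strings. Otherwise, take an event $\tau$ with a high symbol and put $h=\tau\sigma$ and $h'=\sigma\tau$.

*Step 2: The system.* Make $B$ complete, with state set $Z$ and one initial state. For $z,\zeta\in Z$ and a weight $j$, let $\mathrm{next}(z,j,\zeta)$ be $\zeta$ if $\zeta$ is a $j$-successor of $z$, and a fixed $j$-successor of $z$ otherwise. Arbitrary sequences of *choices* $\zeta$ thus produce exactly the runs of $B$.

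For a transition $e$ of $A$ with letter $i$ and weight $j$, and a choice $\zeta$, define the *block*
$$\beta(e,\zeta)=h\ \lambda[i]\ \mu[e]\ \nu[\zeta]\ \mathrm{pad}_j\ h'.$$
Let $D\ge2$ be the number of low symbols outside the padding. It is the same for all blocks. Put
$$\mathrm{pad}_j=\epsilon\ \text{ if }p\ge2,\qquad \mathrm{pad}_j=\sigma^{D(j-1)}(\sigma')^{D(W-j)}\ \text{ if }p=1 .$$
Note that $\mathcal H_o(\sigma')=\epsilon$ when $p=1$. Blocks have three properties.

- **(B1)** The high observation has a fixed length $\ell$. It depends only on $i$ and $\zeta$, and it determines $i$.
- **(B2)** The low observation does not depend on $\zeta$. If $p\ge2$, it has length $D$ and determines $e$. If $p=1$, it has length $Dj$.
- **(B3)** A nonempty proper prefix has between 1 and $\ell-1$ high symbols.

Distinct pairs $(e,\zeta)$ give distinct blocks. By (B1) and (B3), no block is a prefix of another.

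The *boundary states* of the system are the pairs $(y,z)$ of a state of $A$ and a state of $B$. The pair of initial states is initial. For each transition $e:y\to y'$ of weight $j$ and each $\zeta$, add a path labeled $\beta(e,\zeta)$ from $(y,z)$ to $(y',\mathrm{next}(z,j,\zeta))$. Paths leaving the same boundary state share their common prefixes. The result is deterministic, live and of polynomial size.

Call a string *complete* if it ends in a boundary state. Complete strings correspond to runs of $A$ together with arbitrary sequences of choices. The *phase* of a string is its number of low symbols modulo $D$. It depends only on the state reached, and is 0 at boundary states.

In $G_{\mathtt T}$, let $X_F$ consist of the boundary states $(y,z)$ with $z$ accepting. In $G_{\mathtt F}$, add to $X_F$ all states of nonzero phase. Use the diagonal specification on $X_F$.

*Step 3: Values.* Strings with equal low observations have equal phases. Hence, for $d\in\{\mathtt T,\mathtt F\}$, every string of nonzero phase has value $d$ in $G_d$.

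Now let $s$ be complete. We show that its value is that of the run it encodes. If $B$ accepts this run, then changing only the choices gives a string that ends in $X_F$. By (B2), it has the same low observation, so $s$ has value $\mathtt F$.

Conversely, suppose that $s'$ ends in $X_F$ and $\mathcal H_o(s')=\mathcal H_o(s)$. Then $s'$ has phase 0, so it is complete, and $B$ accepts its run. By (B2), this is the same run if $p\ge2$. If $p=1$, it has the same total weight, and the test is additive. In both cases $B$ accepts the run of $s$.

Finally, every string of phase 0 has the low observation of some complete string. If $p=1$, take an idle run of suitable length. If $p\ge2$, an unfinished block has produced either 0 or $D$ low symbols, so delete it or finish it, respectively. Thus every string of phase 0 has the value of some run.

*Step 4: Knowledge estimates.* Let $\alpha$ be a high observation of the system.

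Suppose that $\ell$ divides $|\alpha|$. By (B3), all strings with this observation are complete. By (B1), they encode runs on one word $w$, with $|w|\le|\alpha|$. Keeping the choices of one such string and replacing its run by any other run on $w$ preserves $\alpha$. Therefore $V(\alpha)=\mathrm{Val}(w)$. Every $w\in I^*$ arises in this way, through its idle run.

Suppose that $\ell$ does not divide $|\alpha|$. Extend a string with observation $\alpha$ to a complete string. Replace its run by an idle run on the same word, keeping the choices. By (B1), $\alpha$ is still a prefix of the high observation, and it ends inside a block.

Since $h$ and $h'$ have one high symbol each, $\alpha$ is the observation of a prefix that includes all of this block's $h$ and none of its $h'$. The block has weight 1, so this prefix contains between 1 and $D-1$ of its low symbols. Its phase is nonzero. Hence $d\in V(\alpha)$ in $G_d$.

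Observations of the second kind therefore never give $\mathtt N$ in $G_{\mathtt T}$, and never give $\mathtt Y$ in $G_{\mathtt F}$. This proves 1) and 2). Claim 3) follows from Step 3 and the equality $V(\alpha)=\mathrm{Val}(w)$. ∎

## References

[1] B. Cui, Z. Ma, S. Li and X. Yin. On epistemic properties in discrete-event systems: A uniform framework and its applications. arXiv:2409.06588, 2024.

[2] K. Zhang, X. Han, A. Giua and C. Seatzu. High-order observers and high-order state-estimation-based properties of discrete-event systems. arXiv:2408.06141, 2024 (the version bearing this title).

[3] K. Zhang. Order-2 bygone-state opacity of labeled finite-state automata. arXiv:2606.26503, 2026.

[4] J. Balun and T. Masopust. On opacity verification for discrete-event systems. arXiv:1912.07314, 2019.

[5] L. Bozzelli, B. Maubert and A. Murano. On the complexity of model checking knowledge and time. *ACM Transactions on Computational Logic*, 2024. doi:10.1145/3637212.

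[6] M. Cohen and A. Lomuscio. Non-elementary speed up for model checking synchronous perfect recall. In *ECAI*, 2010.

[7] C. Haase and R. Piórkowski. Universal quantification makes automatic structures hard to decide. In *CONCUR*, 2023. arXiv:2306.10432.

[8] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In *Symposium on Switching and Automata Theory*, 1972.

[9] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

[10] P. Gawrychowski, M. Lange, N. Rampersad, J. Shallit and M. Szykuła. Existential length universality. In *STACS*, 2020. arXiv:1702.03961.

[11] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.

[12] A. W. To. Parikh images of regular languages: Complexity and applications. arXiv:1002.1464, 2010. See also E. Kopczyński and A. W. To, Parikh images of grammars: Complexity and applications, in *LICS*, 2010.

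[13] H. Kellerer, R. Mansini, U. Pferschy and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences*, 66(2):349–370, 2003.
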